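\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Event Timing Alone Can Stabilize Consensus on Directed Matrix-weighted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a directed matrix-weighted network the consensus protocol can diverge, even with positive definite weights and continuous communication. This paper shows that its event-triggered version can be made to converge through the choice of broadcast times alone. We assume that any agent whose degree matrix has a repeated nonzero eigenvalue broadcasts the entries of its state separately. Then a structurally balanced network of single integrators in $\R^d$ can reach bipartite consensus if and only if zero is an eigenvalue of the Laplacian of algebraic multiplicity exactly $d$. The other eigenvalues may lie anywhere. In that case one finite schedule, designed from the Laplacian, gives exact consensus from every initial state. The same holds for integrators of any order with extrapolated broadcasts, if the position gain is nonzero and the lower-order gains are below a bound set by the local degrees. Hence fixed gains suffice for all unweighted digraphs with a spanning tree, which is impossible under continuous communication. We also give a dynamic triggering rule that converges exponentially under the same conditions without knowing the network. It uses identifiers, a common clock and an integer counter relayed without delay. Leader-follower networks are treated as well.
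\end{abstract}

\end{frontmatter}

\section{Introduction}

For scalar weights, the consensus problem on a fixed directed network has a complete answer: the standard protocol converges if and only if the graph has a spanning tree \cite{ren}. Matrix-weighted networks allow the coordinates of neighboring agents to interact, and in the undirected case the outcome is determined by the null space of the Laplacian \cite{trinh,panbip}.

Directed matrix-weighted networks are much less understood. Their Laplacians can have eigenvalues with negative real part, as was observed for bearing Laplacians in \cite{sun}. Recent work therefore looks for conditions that make the Laplacian stable. These include in-degree dominance, generalized balance and strong grounding \cite{niu}, and bounds on the asymmetry of the weights \cite{kast}. High-order agents face a similar obstacle even with scalar weights. For order at least three, no fixed gains give consensus on a family of graphs whose algebraic connectivity tends to zero, and for order two the same failure occurs on directed rings \cite{tegling}.

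In event-triggered consensus, each agent broadcasts at isolated instants and the controllers use the last broadcast values \cite{dim,survey}. Dynamic rules compare a local signal with an auxiliary variable \cite{girard,yi}. Pan, Shao, Li and Liu \cite{pan} developed such rules for undirected matrix-weighted networks, and named directed networks and high-order agents as the two next problems. Their rules, like most in the literature, keep the sampling error small so that the stability of the continuous protocol is inherited. In both of the next problems there may be no stability to inherit. This raises a basic question: on which networks can the protocol of \cite{pan} reach consensus under \emph{some} triggering rule?

This paper answers the question under two local assumptions. First, an agent whose degree matrix has a repeated nonzero eigenvalue broadcasts its entries separately. For generic weights no agent needs to do so. Second, for order $m\ge2$, the position gain is nonzero and the gains are admissible, which holds whenever the lower-order gains are small. For $m\ge2$ broadcasts are extrapolated between events. The results are as follows.
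\begin{itemize}
\item A structurally balanced network of $n$ agents in $\R^d$ can reach bipartite consensus if and only if its Laplacian satisfies $\rank L^2=(n-1)d$. One finite schedule then gives exact consensus from all initial states (Theorem \ref{thm:main}). For single integrators it has at most $10n^2d^3$ broadcasts.
\item For generic definite weights, the condition is just the existence of a spanning tree (Corollary \ref{cor:tree}). Yet for $d\ge2$ every strongly connected digraph other than a cycle has an open set of such weights on which single integrators diverge under continuous communication and under all simultaneous triggering (Proposition \ref{prop:unstable}).
\item For each order, one set of gains serves all unweighted digraphs with a spanning tree (Corollary \ref{cor:scale}). Only the schedule depends on the graph.
\item One distributed dynamic rule achieves exponential consensus whenever any rule achieves consensus (Theorem \ref{thm:rule}). It needs identifiers, a common clock and a counter relayed without delay, but no spectral information.
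\item A structurally balanced leader-follower network can track its input if and only if its grounded Laplacian is nonsingular (Theorem \ref{thm:lf}).
\end{itemize}
These are results on what is achievable. We give no bound on the transients or on the required timing precision.

The mechanism is that a single agent, by timing a short burst of broadcasts and then overshooting, can make its broadcast value anything it wishes. The agents use this one after another to choose held values that carry the network exactly to consensus.

Several earlier ideas are related. Asynchronous updating is known to stabilize some unstable discrete-time linear systems \cite{klep,lale}, and time-varying gains enlarge the scope of decentralized feedback \cite{anderson}. Here the gains are constant, and we characterize the networks for which timing suffices. Steps equal to reciprocal eigenvalues are classical in Richardson iteration \cite{young} and in finite-time consensus \cite{kib}. Waiting times must be positive, so that device removes only positive real eigenvalues; we apply it to the local degree matrices. The search used in Theorem \ref{thm:rule} follows the idea of universal switching controllers \cite{mart,fu}.

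Section 2 fixes the notation. Sections 3 and 4 treat leaderless and leader-follower networks. Section 5 works out an example, Section 6 concludes, and Section 7 proves three lemmas.

\section{Preliminaries}

\subsection{Notations}

For a symmetric matrix $M\neq0$ put $\sgn(M)=1$ if $M\succeq0$ and $\sgn(M)=-1$ if $M\preceq0$. Put $\sgn(0)=0$ and $|M|=\sgn(M)M$. The unit vectors of $\R^m$ are $e_1,\dots,e_m$.

If $\rank L^2=\rank L$, then $\nul L$ and $\ran L$ are complementary, and $\Pi$ denotes the projection onto $\nul L$ along $\ran L$. Since $L$ is then invertible on its range, there is a polynomial $L^\#$ in $L$ with $LL^\#=I-\Pi$.

A \emph{regular zero} of a $C^1$ map is a zero at which the differential is surjective. A regular zero is preserved when the map is multiplied by an invertible $C^1$ matrix function. By the implicit function theorem, every map that is sufficiently $C^1$-close near a regular zero has a regular zero nearby.

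\subsection{Directed Matrix-weighted Networks}

A network has agents $1,\dots,n$ and symmetric weights $A_{ij}\in\R^{d\times d}$, each positive or negative semi-definite, with $A_{ii}=0$. There is an edge from $j$ to $i$ if $A_{ij}\ne0$. No relation between $A_{ij}$ and $A_{ji}$ is assumed. The degree matrices and the Laplacian are
\[
D_i=\sum_j|A_{ij}|,\qquad L=\diag(D_1,\dots,D_n)-[A_{ij}].
\]
A \emph{component} is a strongly connected component, and a \emph{source} is a component that no edge enters. The graph has a spanning tree if and only if it has exactly one source. After reordering, $L$ is block triangular with one diagonal block $L_{\mathcal C}$ for each component $\mathcal C$.

\begin{defn}[cf.\ \cite{panbip}]
The network is \emph{structurally balanced} if there is $\varsigma\in\{\pm1\}^n$ with $\sgn(A_{ij})=\varsigma_i\varsigma_j$ on every edge. The bipartite consensus space is then $\mathcal R=\{\varsigma\otimes c:c\in\R^d\}\subseteq\nul L$.
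\end{defn}

\section{Leaderless Matrix-weighted Networks}

Each agent is an integrator of order $m\ge1$ in $\R^d$. At a triggering time it broadcasts $x_i,\dot x_i,\dots,x_i^{(m-1)}$. Let $\widehat x_i(t)$ be the Taylor polynomial of degree $m-1$ of $x_i$ at its last triggering time, which is the usual model-based hold \cite{garcia}. The protocol is
\begin{equation}\label{eq:protocol}
x_i^{(m)}=\widehat q_i:=-\sum_{\ell=1}^m k_\ell\sum_j|A_{ij}|\Big(\widehat x_i^{(\ell-1)}-\sgn(A_{ij})\widehat x_j^{(\ell-1)}\Big),
\end{equation}
with constant gains $K=(k_1,\dots,k_m)$ and $k_m=1$. All agents broadcast at $t=0$, and triggering times may not accumulate. For $m=1$ this is the protocol $\dot x=-L\widehat x$ of \cite{pan}.

\begin{defn}
A solution reaches \emph{bipartite consensus} if $\dist(x^{(\ell)}(t),\mathcal R)\to0$ for $\ell=0,\dots,m-1$.
\end{defn}

For each of the $nd$ scalar coordinates $\alpha$, let $X_\alpha=(x_\alpha,\dots,x_\alpha^{(m-1)})^T$, and define $\widehat X_\alpha$ likewise. Let $F$ be the $m\times m$ upper shift matrix. Between broadcasts,
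\begin{equation}\label{eq:compact}
\dot X=(I\otimes F)X-(L\otimes e_mK)\widehat X,\qquad \dot{\widehat X}=(I\otimes F)\widehat X .
\end{equation}
Put $\xi_\alpha=e^{-Ft}X_\alpha$ and $v_\alpha=e^{-Ft}\widehat X_\alpha$. Then $v$ is constant between broadcasts, a broadcast of $\alpha$ replaces $v_\alpha$ by $\xi_\alpha$, and
\begin{equation}\label{eq:frame}
\dot\xi_\alpha=-R(t)(Lv)_\alpha,\qquad R(t)=e^{-Ft}e_mKe^{Ft},\qquad (Lv)_\alpha=\sum_\gamma L_{\alpha\gamma}v_\gamma .
\end{equation}
We write $\Gamma(t,T)=\int_t^{t+T}R(s)\,ds$. For $m=1$ one has $\xi=x$, $v=\widehat x$ and $\Gamma(t,T)=T$.

\begin{ass}\label{ass:blocks}
For each agent $i$, either the nonzero eigenvalues of $D_i$ are simple and the agent broadcasts its state as a whole, or each of its $d$ entries has its own triggering times.
\end{ass}

A \emph{block} is a set of coordinates that are broadcast together, so it is either an agent or a single entry. Orthogonal changes of coordinates within blocks commute with broadcasting. We use them to diagonalize the corresponding diagonal blocks of $L$, and write $\lambda_\alpha=L_{\alpha\alpha}\ge0$. If $w^TD_iw=0$, then $D_iw=0$ and $A_{ij}w=0$ for all $j$. Hence Assumption \ref{ass:blocks} gives the following property.
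\begin{itemize}
\item[(P)] Within each block, $L$ is diagonal and the positive $\lambda_\alpha$ are distinct. All other $\lambda_\alpha$ are zero, and the corresponding rows of $L$ vanish.
\end{itemize}

An isolated coordinate with degree $\lambda$ evolves between two broadcasts at distance $h$ by the matrix
\begin{equation}\label{eq:M}
M_\lambda(h)=e^{Fh}-\lambda\int_0^he^{F(h-s)}e_mKe^{Fs}\,ds .
\end{equation}
Call $K$ \emph{admissible} for a finite set $\Lambda\subset(0,\infty)$ if $k_1\ne0$ and the following holds. For every nonempty $\Lambda'\subseteq\Lambda$ and all nonzero $y_\lambda\in\R^m$, $\lambda\in\Lambda'$, there is $r$ such that
\begin{equation}\label{eq:local}
(h_1,\dots,h_r)\longmapsto\big(M_\lambda(h_r)\cdots M_\lambda(h_1)y_\lambda\big)_{\lambda\in\Lambda'}
\end{equation}
has a regular zero in $(0,\infty)^r$.

\begin{ass}\label{ass:gains}
For each block, $K$ is admissible for the set of its positive $\lambda_\alpha$.
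\end{ass}

\begin{rem}
By Lemma \ref{lem:local}, Assumption \ref{ass:gains} always holds for $m=1$. For $m\ge2$ it holds if $k_1\neq0$ and $|k_1|,\dots,|k_{m-1}|$ are small enough. Each block imposes a bound that depends only on $m$ and on its own $\lambda_\alpha$.
\end{rem}

A \emph{schedule} is a finite sequence of positive waiting times, each followed by a broadcast of a prescribed set of blocks. It is \emph{complete} if all blocks broadcast at its end. A complete schedule of duration $T$ defines a linear transition $X(0)\mapsto X(T)$. Since \eqref{eq:compact} is time invariant, concatenating complete schedules multiplies their transitions.

\begin{thm}\label{thm:main}
Under Assumptions \ref{ass:blocks} and \ref{ass:gains}, the following are equivalent.
\begin{enumerate}
\item[(a)] For every initial state there are triggering times for which $\dist(x(t),\nul L)\to0$.
\item[(b)] $\rank L^2=\rank L$.
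\item[(c)] There is a complete schedule, of some duration $T$, such that for every initial state and any later triggering times,
\[
X(t)=(\Pi\otimes e^{Ft})X(0)\qquad\text{for all }t\ge T .
\]
\end{enumerate}
For $m=1$ the schedule can be chosen with at most $10n^2d^3$ broadcasts. A structurally balanced network can reach bipartite consensus from every initial state if and only if
\begin{equation}\label{eq:rank}
\rank L^2=(n-1)d ,
\end{equation}
and the schedule in (c) then gives it exactly.
\end{thm}

\begin{proof}
Clearly (c) implies (a). If (b) fails, then $\ran L+\nul L$ is a proper subspace, so some $w\ne0$ is orthogonal to both. Start from $x(0)=w$ with all higher derivatives zero. Under any triggering times $w^Tx^{(m)}=0$, so $w^Tx(t)=\|w\|^2$ and (a) fails.

Now assume (b). We first fix a nonzero $X(0)\in\ran L\otimes\R^m$ and construct a complete schedule that takes it to zero.

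Call a coordinate $\alpha$ \emph{active} if $(Lv)_\alpha\ne0$. Let $\Omega$ be the smallest set that contains the initially active coordinates and has the property that $\gamma\in\Omega$ and $L_{\alpha\gamma}\ne0$ imply $\alpha\in\Omega$. Rows of $L$ indexed by $\Omega$ are nonzero, so $\lambda_\alpha>0$ on $\Omega$. The space
\[
\mathcal W=\{v: v_\alpha=0\text{ for }\alpha\notin\Omega\}
\]
is invariant under $L\otimes I$, and hence under $L^\#\otimes I$. Thus $X(0)=(L^\#\otimes I)(L\otimes I)X(0)\in\mathcal W$. By \eqref{eq:frame}, under every schedule,
\begin{equation}\label{eq:inv}
v\in\mathcal W,\qquad \xi\in\mathcal W\cap(\ran L\otimes\R^m).
\end{equation}
By Lemma \ref{lem:move}, a block broadcasting alone can give any of its active coordinates $v_\alpha$ prescribed values and leave the rest of $v$ unchanged. Call this a \emph{move}.

\emph{Step 1: activation.} Suppose that the initially active coordinates are still active, but some coordinate of $\Omega$ is not. By minimality of $\Omega$, there are an active $\gamma$ and an inactive $\alpha$ with $L_{\alpha\gamma}\ne0$. Change $v_\gamma$ by a small nonzero vector. Then $\alpha$ becomes active, and all active coordinates remain so. After at most $|\Omega|$ moves, all of $\Omega$ is active.

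Activity is an open condition. So every $v'\in\mathcal W$ close to the current $v$ can now be reached with one move per block. Order the blocks that meet $\Omega$, and let $v^{[\beta]}$ denote $v$ with all blocks before $\beta$ set to zero. For $\alpha\in\beta\cap\Omega$, the linear map $v\mapsto(Lv^{[\beta]})_\alpha$ is nonzero on $\mathcal W$, because $v_\alpha$ has coefficient $\lambda_\alpha$. Move to a point $v$ outside the kernels of these finitely many maps.

\emph{Step 2: a sweep.} Let the blocks, in order, set their coordinates in $\Omega$ to zero. When block $\beta$ starts, the held vector is $v^{[\beta]}$, so these coordinates are active and the move exists.

Let $h^0$ list all waiting times of the sweep. For $h$ near $h^0$, let $t(h)$, $\xi(h)$ and $v(h)$ be the time and the state at its end. These are polynomial in $h$, and $v(h^0)=0$. The part of $v(h)$ in block $\beta$ does not depend on later moves. Its differential with respect to the waiting times of its own move is onto the coordinates in $\beta\cap\Omega$, by Lemma \ref{lem:move}. The Jacobian is thus block triangular with surjective diagonal blocks. So $h^0$ is a regular zero of $v(\cdot)$ as a map into $\mathcal W$.

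\emph{Step 3: a long silence.} By \eqref{eq:inv}, the map
\[
h\longmapsto v(h)-\big(L^\#\otimes\Gamma(t(h),T')^{-1}\big)\xi(h)
\]
takes values in $\mathcal W$. By Lemma \ref{lem:hold}, it tends to $v(\cdot)$ in $C^1$ near $h^0$ as $T'\to\infty$. For large $T'$ it therefore has a zero $h$ with positive entries. Run the sweep with these waiting times, and then wait for time $T'$. By \eqref{eq:frame} and \eqref{eq:inv}, the final state is
\[
\xi(h)-\big(L\otimes\Gamma(t(h),T')\big)v(h)=\xi(h)-(LL^\#\otimes I)\xi(h)=0 .
\]
A broadcast of all blocks completes the schedule.

\emph{Step 4: all initial states.} Every transition maps $\ran L\otimes\R^m$ into itself. Suppose that the image of this space under the schedule built so far is nonzero. Choose a nonzero vector in the image, and append a complete schedule that takes it to zero. This lowers the dimension of the image, so after at most $m\rank L$ rounds the image is zero. On $\nul L\otimes\R^m$ the input vanishes under every schedule, and the state follows $I\otimes e^{Ft}$. This proves (c).

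For $m=1$, a round has at most $3nd$ moves of at most $d+2$ broadcasts each, and at most $nd$ final broadcasts. That is at most $10nd^2$ broadcasts, and there are at most $nd$ rounds.

Finally, let the network be structurally balanced. Constant states in $\nul L$ are equilibria under all triggering times. So bipartite consensus from every initial state requires $\nul L=\mathcal R$ as well as (b), and by (c) these two conditions suffice. Since $\mathcal R\subseteq\nul L\subseteq\nul L^2$, together they are equivalent to \eqref{eq:rank}.
\end{proof}

\begin{rem}\label{rem:general}
The equivalence of (a)--(c) and the broadcast count use only (P) and Assumption \ref{ass:gains}, so they hold for any matrix with these properties. The transition depends continuously on the waiting times. A slightly perturbed schedule therefore still contracts $\ran L\otimes\R^m$, and repeating it gives exponential convergence. If $A_{ij}=a_{ij}I_d$, the schedule for $d=1$ serves all entries at once, so they need not be broadcast separately.
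\end{rem}

\begin{cor}\label{cor:tree}
Fix a structurally balanced signed digraph. If it has no spanning tree, then \eqref{eq:rank} fails for all weights. If it has one, then all definite weights with the given signs, outside a proper algebraic subset, satisfy \eqref{eq:rank} and Assumption \ref{ass:blocks} with whole-state broadcasts.
\end{cor}

\begin{proof}
After the change of variables $x_i\mapsto\varsigma_ix_i$, all signs are positive. Each source contributes at least $d$ zero eigenvalues, which gives the first claim. Write
\begin{equation}\label{eq:c}
\det(sI+L)=s^d\big(c+O(s)\big).
\end{equation}
Then $c$ is a polynomial in the weights, and \eqref{eq:rank} means $c\ne0$. Multiply $c$ by the discriminants of the $D_i$ of all agents with an in-neighbor. It suffices to show that this product is nonzero for one choice of weights. Put $\diag(1,\dots,d)$ on every edge. The discriminants are then nonzero, and $L=L_0\otimes\diag(1,\dots,d)$. The scalar Laplacian $L_0$ of a digraph with a spanning tree has zero as a simple eigenvalue \cite{ren}, so $c\ne0$.
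\end{proof}

\begin{cor}\label{cor:scale}
For each $m\ge2$ there is $\varepsilon_m>0$ with the following property. Fix any gains $k_1,\dots,k_{m-1}\in(0,\varepsilon_m]$. Then every digraph with a spanning tree, positive scalar weights, and all nonzero degrees at least $1$ has a schedule under which \eqref{eq:protocol} reaches exact consensus from all initial states.
\end{cor}

\begin{proof}
Take $\varepsilon_m=\varepsilon(m,\{1\})$ from Lemma \ref{lem:local}. Rescaling time by $\lambda$ turns an isolated coordinate with degree $\lambda$ and gains $k_\ell$ into one with degree $1$ and gains $\lambda^{\ell-m}k_\ell$. So $K$ is admissible for $\{\lambda\}$ whenever $\lambda\ge1$. Zero is a simple eigenvalue of the scalar Laplacian \cite{ren}, and Theorem \ref{thm:main} applies.
\end{proof}

Under continuous communication the same gains fail on all large directed rings \cite{tegling}. The next result shows that, with matrix weights, asynchrony is needed already for single integrators.

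\begin{prop}\label{prop:unstable}
Let $m=1$ and $d\ge2$. Every strongly connected digraph with $n\ge2$, other than a directed cycle, has a nonempty open set of positive definite weights with the following properties. Condition \eqref{eq:rank} and Assumption \ref{ass:blocks} hold with whole-state broadcasts, but $L$ has a negative eigenvalue. For some initial states, $\dist(x(t),\mathcal R)\to\infty$ under continuous communication, under all simultaneous triggering times, and under all triggering times that keep $\|\widehat x-x\|$ below a prescribed constant.
\end{prop}

\begin{proof}
If $c<0$ in \eqref{eq:c}, then \eqref{eq:rank} holds and $\det(sI+L)$ has a positive root. By continuity and Corollary \ref{cor:tree}, it suffices to obtain $c<0$ with semi-definite weights, some of which may be zero.

Some agent $i$ has two in-neighbors. Order the other agents by distance from $i$, and call the two in-neighbors $k$ and $j$, with $k$ earlier. Let $\pi(l)$ be the predecessor of $l$ on a shortest path from $i$. Give the edge from $\pi(l)$ to $l$ a weight $W_l\succ0$, and set all other weights except $A_{ij}$ and $A_{ik}$ to zero. Define
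\[
G_i=I,\quad G_l=(sI+W_l)^{-1}W_lG_{\pi(l)},\qquad Q_i=0,\quad Q_l=Q_{\pi(l)}+W_l^{-1}.
\]
Then $G_l=I-sQ_l+O(s^2)$. The Schur complement of $sI+L$ at agent $i$ is $sI+A_{ij}(I-G_j)+A_{ik}(I-G_k)$. Hence
\[
c=\det(I+A_{ij}Q_j+A_{ik}Q_k)\prod_{l\ne i}\det W_l .
\]
Any positive definite matrices $Q_l$ that increase strictly along the order arise from suitable $W_l$. So any pair $Q_j\succ Q_k\succ0$ can be realized. For $d=2$ take
\[
Q_k=\begin{bmatrix}5&2\\2&1\end{bmatrix},\quad Q_j=100\begin{bmatrix}1&2\\2&5\end{bmatrix},\quad A_{ij}=\diag(1,0),\quad A_{ik}=\diag(0,1).
\]
Then $\det(I+A_{ij}Q_j+A_{ik}Q_k)=101\cdot2-200\cdot2<0$. For $d>2$, extend these four matrices by the diagonal blocks $I$, $100I$, $0$ and $0$.

Let $w^TL=-\kappa w^T$ with $\kappa>0$ and $\|w\|=1$. Then $w\perp\mathcal R$ and $w^T\dot x=\kappa w^T\widehat x$. Under simultaneous triggering, a wait $h$ multiplies $w^Tx$ by $1+\kappa h$, so $|w^Tx(t)|\ge(1+\kappa t)|w^Tx(0)|$. If instead $\|\widehat x-x\|\le\delta$ and $w^Tx(0)>\delta$, then $w^Tx$ grows exponentially. Continuous communication is the case $\delta=0$.
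\end{proof}

The schedule of Theorem \ref{thm:main} is executed by local timers, but it is designed from $L$. We now give a dynamic rule that needs no such knowledge. Suppose that the agents have distinct integer identifiers and a common clock, and that messages arrive without delay.

A \emph{pattern} consists of a rational period $T>0$ and, for finitely many block identifiers, finite sets of rational instants in $(0,T)$. A block follows the pattern by broadcasting at all multiples of $T$ and at its own instants modulo $T$. There are countably many patterns. Fix, once and for all, a list $S_1,S_2,\dots$ in which each occurs infinitely often.

Agent $i$ keeps a counter $c_i$, initially $1$, and follows $S_{c_i}$. It runs the auxiliary system
\begin{equation}\label{eq:chi}
\dot\chi_i=-\chi_i/c_i,\qquad\chi_i(0)=1 .
\end{equation}
At each integer time $\tau\ge1$, it raises $c_i$ to one more than its value on $[\tau-1,\tau)$ if
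\begin{equation}\label{eq:test}
\|\widehat q_i(t)\|>\chi_i(t)\quad\text{for some }t\in[\tau-1,\tau).
\end{equation}
It also adopts any larger counter that it receives. Whenever its counter changes at time $\tau$, it broadcasts its state with the new counter and resets $\chi_i$ to $e^{\tau^2}$.

\begin{thm}\label{thm:rule}
Let the network be structurally balanced and satisfy \eqref{eq:rank} and Assumptions \ref{ass:blocks} and \ref{ass:gains}. Under the rule \eqref{eq:chi}--\eqref{eq:test}, every solution reaches bipartite consensus exponentially. Each counter changes finitely often, and the inter-event times of each block have a positive lower bound. The rate and this bound may depend on the solution.
\end{thm}

\begin{proof}
After the exchange at an integer time, $c_i\ge c_j$ whenever there is a path from $j$ to $i$. Hence each counter rises by at most one at each integer time, and the agents of a component share $c_i$ and $\chi_i$. In particular, triggering times do not accumulate. The largest of the norms $\|X_\alpha\|$ and $\|\widehat X_\alpha\|$ does not increase at a broadcast. By \eqref{eq:compact}, it grows at most exponentially.

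Call an agent \emph{settled} if its counter is eventually constant and its parts of $\xi$ and $v$ converge exponentially to a common limit. Let $\mathcal C$ be a component such that all outside agents with a path to $\mathcal C$ are settled. We show that the agents of $\mathcal C$ are settled too.

By \eqref{eq:rank}, zero has algebraic multiplicity $d$, and the block of a source has a null space of dimension at least $d$. So $\rank L_{\mathcal C}^2=\rank L_{\mathcal C}$ if $\mathcal C$ is a source, and $L_{\mathcal C}$ is invertible otherwise. In these two cases put, respectively,
\[
Z=(\Pi_{\mathcal C}\otimes e^{Ft})X_{\mathcal C}(0),\qquad Z=-(L_{\mathcal C}^{-1}L_{\mathrm{in}}\otimes e^{Ft})\xi^\infty_{\mathrm{in}} .
\]
Here $L_{\mathrm{in}}$ is the part of $L$ through which outside agents act on $\mathcal C$, and $\xi_{\mathrm{in}}^\infty$ is their limit. The differences $\Delta=X_{\mathcal C}-Z$ and $\widehat\Delta=\widehat X_{\mathcal C}-Z$ obey \eqref{eq:compact} with the matrix $L_{\mathcal C}$ and an exponentially decaying additive input. That input is zero for a source, so in both cases $\Delta\in\ran L_{\mathcal C}\otimes\R^m$.

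By Remark \ref{rem:general}, some pattern $S$ has a transition of norm at most $1/2$ on this space over one period. Suppose that $\mathcal C$ follows $S$ from time $\tau$ on. Iterate the contraction over full periods, and use Gronwall's inequality within periods. Together with the exponential bound on the state at time $\tau$, this gives constants $C,\gamma>0$, independent of $\tau$, such that
\begin{equation}\label{eq:iss}
\|\widehat q_i(t)\|\le Ce^{C\tau}e^{-\gamma(t-\tau)},\qquad i\in\mathcal C,
\end{equation}
for as long as $S$ is followed.

If the counter of $\mathcal C$ were unbounded, it would take each value $c$ from some time $\tau\ge c-1$. Choose $c$ with $S_c=S$ so large that $1/c<\gamma$, that $e^{\tau^2}>Ce^{C\tau}$, and that the upstream counters no longer change. By \eqref{eq:iss}, the test \eqref{eq:test} is never met again in $\mathcal C$. This is a contradiction.

So the counter is eventually constant, and from then on $\|\widehat q_i\|\le\chi_i$ decays exponentially. Since $\dot\xi_\alpha=e^{-Ft}e_m\widehat q_\alpha$, the vector $\xi_{\mathcal C}$ converges exponentially. The final pattern has bounded gaps, so $v_{\mathcal C}$ converges exponentially to the same limit. By induction over the components, all agents are settled.

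Let $\xi^\infty$ be the limit. Since $\widehat q\to0$, each polynomial $Ke^{Ft}(L\xi^\infty)_\alpha$ vanishes identically. Lemma \ref{lem:hold}(i) gives $\xi^\infty\in\nul L\otimes\R^m=\mathcal R\otimes\R^m$, which proves exponential consensus. Finally, the triggering times are locally finite and eventually periodic, so their gaps are bounded below.
\end{proof}

\begin{rem}
By Theorem \ref{thm:main}, no triggering rule, even a centralized one, can dispense with \eqref{eq:rank}. Theorem \ref{thm:rule} shows that knowledge of the network is not needed to reach this limit. The search may take very long, and we make no claim that it is efficient.
\end{rem}

\section{Leader-follower Matrix-weighted Networks}

Now let a constant input $u_0\in\R^d$ act on agent $i$ through a semi-definite weight $B_i$, which may be zero. It enters \eqref{eq:protocol} as an additional in-neighbor with $\widehat x_0\equiv u_0$. Assume that the augmented network is structurally balanced, so that $\sgn(B_i)=\varsigma_i$ whenever $B_i\ne0$. The error $x-\varsigma\otimes u_0$ then obeys \eqref{eq:compact} with $L$ replaced by the grounded Laplacian
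\[
L_B=L+\diag(|B_1|,\dots,|B_n|).
\]

\begin{defn}
A solution reaches \emph{bipartite leader-follower consensus} if $x-\varsigma\otimes u_0$ and its first $m-1$ derivatives tend to zero.
\end{defn}

\begin{thm}\label{thm:lf}
Let the augmented network be structurally balanced, and let Assumptions \ref{ass:blocks} and \ref{ass:gains} hold with $D_i+|B_i|$ in place of $D_i$. Bipartite leader-follower consensus can be reached from every initial state if and only if $\det L_B\ne0$. In that case one schedule gives it exactly, for all initial states and all $u_0$, and the rule \eqref{eq:chi}--\eqref{eq:test} gives it exponentially.
\end{thm}

\begin{proof}
A nonzero vector of $\nul L_B$ is a constant error under all triggering times, which proves necessity. If $L_B$ is invertible, it satisfies (P) and (b) with $\Pi=0$, so Remark \ref{rem:general} gives the schedule. Its diagonal blocks over the components are then all invertible. The proof of Theorem \ref{thm:rule} applies to the error, with the second formula for $Z$ in every component, and gives $\xi^\infty=0$.
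\end{proof}

\begin{rem}
For $m=1$, continuous communication requires all eigenvalues of $L_B$ to have positive real part. In \cite{niu} this is reduced to a null space condition under a generalized balance hypothesis on the weights. Theorem \ref{thm:lf} needs no such hypothesis.
\end{rem}

\begin{rem}
Exact convergence does require some restriction on the gains. Take one scalar follower with $B_1=1$, $m=2$ and $k_1=2$. Then $\det M_1(h)=1-h+h^4/3>0$ for all $h>0$, so no schedule removes a nonzero error.
\end{rem}

\section{Example}

The following example can be checked by hand. Take two single integrators in $\R^2$ with
\[
A_{12}=\begin{bmatrix}2&2\\2&2\end{bmatrix},\quad
A_{21}=\begin{bmatrix}1&2\\2&4\end{bmatrix},\quad
B_1=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\quad
B_2=\begin{bmatrix}1&-2\\-2&4\end{bmatrix},
\]
and shift the states so that $u_0=0$. The diagonal blocks of $L_B$ have eigenvalues $2,4$ and $2,8$, so both agents broadcast whole states. The coordinate $x_{11}-x_{12}$ is autonomous, with eigenvalue $2$. On the invariant subspace where it vanishes, in the coordinates $(x_{11}+x_{12},x_{21},x_{22})$, the matrix $L_B$ acts as
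\[
J=\begin{bmatrix}4&-4&-4\\-3/2&2&0\\-3&0&8\end{bmatrix},\qquad\det(sI-J)=(s-4)(s^2-10s-2).
\]
Thus $L_B$ has the eigenvalues $2$, $4$, $\mu=5+3\sqrt3$ and $\nu=5-3\sqrt3<0$. Continuous communication and all simultaneous triggering diverge from almost every initial state.

Let $u$ and $w$ be right and left eigenvectors of $J$ for $\nu$, with $w^Tu=1$. The residue of $[(sI-J)^{-1}]_{11}$ at $\nu$ gives $w_1u_1=3/(9-\sqrt3)$. The schedule has three parts.
\begin{enumerate}
\item Both agents broadcast after the waits $1/2$, $1/4$ and $1/\mu$. The state is now a multiple of $u$.
\item Agent 1 alone broadcasts after each of two waits $h$, and both broadcast after a third wait $h$. With $P=\diag(1,0,0)$, the transition is $\Phi=I-3hJ+(3h^2-4h^3)JPJ$. Hence
\[
w^T\Phi u=1-3\nu h+\frac{3\nu^2}{9-\sqrt3}\,(3h^2-4h^3).
\]
This is positive at $h=4$ and negative at $h=4.1$. Choose the root $h\approx4.02$, which removes the unstable mode.
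\item Both agents broadcast after the waits $1/4$ and $1/\mu$, which removes the two remaining modes.
\end{enumerate}
After these eight triggering instants, both agents are exactly at the input, from every initial state.

\section{Conclusion}

Under Assumptions \ref{ass:blocks} and \ref{ass:gains}, the event-triggered protocol can reach consensus on a structurally balanced directed matrix-weighted network exactly when a rank condition holds. The nonzero eigenvalues of the Laplacian play no role, for integrators of any order. Asynchronous broadcasting thus succeeds on networks where continuous communication fails. Three questions remain open: whole-state broadcasts when a degree matrix has repeated nonzero eigenvalues, asymptotic consensus with gains that are not admissible, and the least overshoot that a successful schedule must incur.

\section{Appendix}

\begin{lem}\label{lem:hold}
Let $k_1\ne0$.
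\begin{enumerate}
\item[(i)] If $y\in\R^m$ is nonzero and $y_{p+1}$ is its last nonzero entry, then $Ke^{Ft}y$ is a nonzero polynomial of degree $p$.
\item[(ii)] Let $\lambda>0$. For large $T$, the matrices $\Gamma(t,T)$ and $I-\lambda\Gamma(t,T)$ are invertible. As $T\to\infty$, their inverses tend to zero in $C^1$ on bounded intervals of $t$.
\end{enumerate}
\end{lem}

\begin{proof}
The polynomial $g(t)=e_1^Te^{Ft}y$ has degree $p$, and $Ke^{Ft}y=\sum_\ell k_\ell g^{(\ell-1)}(t)$. This gives (i).

Since $\Gamma(t,T)=e^{-Ft}\Gamma(0,T)e^{Ft}$, it suffices for (ii) to show that $\Gamma(0,T)^{-1}\to0$. Entry $a$ of $e^{-Fs}e_m$ is $(-s)^{m-a}/(m-a)!$. Entry $b$ of $Ke^{Fs}$ has leading term $k_1s^{b-1}/(b-1)!$. Therefore
\begin{gather*}
\Gamma(0,T)=T\diag(T^{m-a})\big(H+O(1/T)\big)\diag(T^{b-1}),\\
H_{ab}=\frac{(-1)^{m-a}k_1}{(m-a)!\,(b-1)!\,(m-a+b)} .
\end{gather*}
Up to scaling and the order of its rows, $H$ is the Hilbert matrix, which is invertible. Hence $\Gamma(0,T)^{-1}=O(1/T)$.
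\end{proof}

\begin{lem}\label{lem:local}
Let $\Lambda\subset(0,\infty)$ be finite. For $m=1$, the gain $K=1$ is admissible for $\Lambda$, with $r=|\Lambda'|$ in \eqref{eq:local}. For $m\ge2$ there is $\varepsilon(m,\Lambda)>0$ such that $K$ is admissible whenever $k_1\ne0$ and $|k_\ell|\le\varepsilon(m,\Lambda)$ for all $\ell<m$.
\end{lem}

\begin{proof}
There are finitely many subsets, so it suffices to treat one, say $\Lambda'=\{\lambda_1,\dots,\lambda_p\}$. Define
\[
\varphi_a(h)=\prod_{b=1}^p(1-\lambda_ah_b),\qquad a=1,\dots,p .
\]
At $h^\circ=(1/\lambda_1,\dots,1/\lambda_p)$, the map $\varphi$ vanishes. Its Jacobian there is diagonal, with the nonzero entries $-\lambda_a\prod_{b\ne a}(1-\lambda_a/\lambda_b)$. This proves the case $m=1$. It also shows that $\varphi$ has a smooth local inverse near $0$. Now let $m\ge2$.

\emph{Step 1: the gain $K_0=e_m^T$.} For this gain, the last entry $\sigma_a$ of $y_{\lambda_a}$ follows the first-order dynamics $\dot\sigma_a=-\lambda_a\widehat\sigma_a$. The other entries are its successive integrals. We claim that \eqref{eq:local} has a regular zero whenever all $\sigma_a(0)\ne0$.

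Take a small $s>0$, small numbers $\eta_a$, and nonzero numbers $\theta_{a1},\dots,\theta_{am}$. Put $\theta_{a0}=\sigma_a(0)$. For $j=1,\dots,m$ in turn, make $p$ short waits $h$ near $h^\circ$ with
\[
\varphi_a(h)=\frac{s\,\theta_{aj}}{(s-\lambda_a)\,\theta_{a,j-1}},
\]
followed by one long wait $1/s$. During the long wait, $\sigma_a$ moves linearly from $s\theta_{aj}/(s-\lambda_a)$ to $\theta_{aj}$. Finish with $p$ short waits for which $\varphi_a(h)=\eta_a$.

Let $z_{a\ell}$ be $s^\ell$ times entry $m-\ell$ of $y_{\lambda_a}$. Then $z_{a0}=\sigma_a$ and $\dot z_{a\ell}=sz_{a,\ell-1}$ for $1\le\ell<m$. A short wait changes $z$ polynomially in $s$ and in its length. A long wait has unit length in the time $st$, and its effect is linear in $z$ and in the two end values of $\sigma_a$. So the final $z$ is a smooth function of $(\theta,\eta,s)$, also at $s=0$.

At $s=0$ the entries $z_{a\ell}$ with $\ell\ge1$ start from zero, and short waits do not change them. The final values are then
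\begin{gather*}
z_{a0}=\eta_a\theta_{am},\qquad z_{a\ell}=\sum_{j=1}^mC_{\ell j}\theta_{aj}\quad(1\le\ell<m),\\
C_{\ell j}=\int_0^1\frac{(m-j+1-u)^{\ell-1}}{(\ell-1)!}\,u\,du .
\end{gather*}
Here $C_{\ell j}$ is a polynomial in $j$ of degree exactly $\ell-1$. So the $(m-1)\times m$ matrix $C$ is an invertible triangular matrix times a Vandermonde matrix, and any $m-1$ of its columns are independent. Its null space is thus spanned by a vector $\vartheta$ with no zero entry. The point $\theta_{aj}=\vartheta_j$, $\eta=0$ is a regular zero of the final $z$ at $s=0$.

A regular zero persists for small $s>0$. For fixed $s$, the waiting times are smooth functions of $(\theta,\eta)$. By the chain rule, they form a regular zero of \eqref{eq:local}. This proves the claim.

\emph{Step 2: nearby gains.} Put $h_*=3/\min\Lambda'$. For $K=K_0$, the matrix $M_\lambda(h_*)$ is upper triangular with diagonal $(1,\dots,1,1-\lambda h_*)$, and $|1-\lambda h_*|\ge2$. So for $K$ near $K_0$ it has a simple, real, strictly dominant eigenvalue $\rho_\lambda$. Its left and right eigenvectors $w_\lambda$ and $u_\lambda$ can be chosen continuous in $K$, with $w_\lambda=e_m$ and $e_m^Tu_\lambda=1$ at $K_0$.

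Step 1 applies to the initial vectors $y_\lambda=u_\lambda(K_0)$. Hence \eqref{eq:local} has a regular zero for all $(K,y)$ in an open neighborhood $\mathcal U$ of $(K_0,u(K_0))$. Choose $\varepsilon$ so small that, whenever $|k_\ell|\le\varepsilon$ for all $\ell<m$, the dominant eigenvalues exist, $(K,u(K))\in\mathcal U$, and
\[
g_\lambda:=w_\lambda^T\int_0^{h_*}e^{Fs}e_m\,ds\ne0 .
\]
This is possible because $g_\lambda=h_*$ at $K_0$. Since $e^{Fs}e_1=e_1$, formula \eqref{eq:M} gives $(\rho_\lambda-1)w_\lambda^Te_1=-\lambda k_1g_\lambda$. Thus $w_\lambda^Te_1\ne0$ when $k_1\ne0$.

\emph{Step 3: arbitrary nonzero $y_\lambda$.} By Lemma \ref{lem:hold}(i), $Ke^{Fs}y_\lambda$ is a nonzero polynomial, say of degree $q$. By \eqref{eq:M}, entry $\ell$ of $M_\lambda(h)y_\lambda$ has degree exactly $q+m-\ell+1$ in $h$. The first entry has the highest degree, so $w_\lambda^TM_\lambda(h)y_\lambda$ is a nonzero polynomial. Choose $h_0>0$ at which none of these polynomials vanishes.

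By dominance, suitable nonzero multiples of $M_\lambda(h_*)^NM_\lambda(h_0)y_\lambda$ tend to $u_\lambda$ as $N\to\infty$. For large $N$ these multiples, together with $K$, lie in $\mathcal U$. Nonzero scalar factors do not affect regular zeros, so appending the waits from Step 2 finishes the proof.
\end{proof}

\begin{lem}\label{lem:move}
Assume (P) and Assumption \ref{ass:gains}, and let $(\xi,v)$ be a state reached under some schedule. Let $\beta$ be a block, and let $U\subseteq\beta$ be a nonempty set of coordinates with $(Lv)_\alpha\ne0$. For any targets $v'_\alpha\in\R^m$, $\alpha\in U$, there is a further schedule in which only $\beta$ broadcasts, after which $v_\alpha=v_\alpha'$ on $U$ and the rest of $v$ is unchanged. The differential of the final $(v_\alpha)_{\alpha\in U}$ with respect to its waiting times is surjective. For $m=1$, it has at most $|\beta|+2$ broadcasts.
\end{lem}

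\begin{proof}
If $\lambda_\alpha=0$, then $\xi_\alpha=v_\alpha$ is constant from time $0$ on, so these coordinates can be ignored. For the other $\alpha\in\beta$ put
\[
v^*_\alpha=-\lambda_\alpha^{-1}\sum_{\gamma\notin\beta}L_{\alpha\gamma}v_\gamma,\qquad y_\alpha=\xi_\alpha-v_\alpha^* .
\]
The vector $v^*_\alpha$ is constant while only $\beta$ broadcasts, and $(Lv)_\alpha=\lambda_\alpha(v_\alpha-v^*_\alpha)$.

If $(Lv)_\alpha\ne0$, then $y_\alpha(t)$ is a nonconstant polynomial until the next broadcast, by \eqref{eq:frame} and Lemma \ref{lem:hold}(i). Let $\beta$ broadcast first at a time when all these $y_\alpha$ are nonzero. Let $U'\supseteq U$ be the set of all $\alpha\in\beta$ with $y_\alpha\ne0$ at that time. For $\alpha\in\beta\setminus U'$, one has $\xi_\alpha=v_\alpha^*=v_\alpha$ before the broadcast, and this persists. For $\alpha\in U'\setminus U$, take the old value of $v_\alpha$ as the target $v'_\alpha$.

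From now on, a wait $h$ between broadcasts of $\beta$ multiplies $e^{Ft}y_\alpha$ by $M_{\lambda_\alpha}(h)$. The $\lambda_\alpha$ with $\alpha\in U'$ are distinct. By admissibility, there is a list $h^0$ of waits that is a regular zero of the resulting vector $(y_\alpha(h))_{\alpha\in U'}$. Let $t(h)$ be the time of the last of these broadcasts.

Wait a further time $T$ and broadcast once more. Then
\[
v_\alpha=v_\alpha^*+\big(I-\lambda_\alpha\Gamma(t(h),T)\big)y_\alpha(h).
\]
So $v_\alpha-v'_\alpha$ is an invertible matrix times
\[
y_\alpha(h)-\big(I-\lambda_\alpha\Gamma(t(h),T)\big)^{-1}(v'_\alpha-v^*_\alpha).
\]
By Lemma \ref{lem:hold}(ii), the second term tends to zero in $C^1$ near $h^0$ as $T\to\infty$. For large $T$, the map $h\mapsto(v_\alpha-v_\alpha')_{\alpha\in U'}$ therefore has a regular zero near $h^0$. This gives the required values and the surjectivity. For $m=1$, the number of broadcasts is $|U'|+2$.
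\end{proof}

\end{document}
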